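# CONTINUOUS ALGORITHMS FOR LIPSCHITZ PSEUDOMONOTONE VARIATIONAL INEQUALITIES: LOGARITHMIC COMPLEXITY TAKES EXACTLY $n$ STOPPING TESTS

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider variational inequalities in $\mathbf R^n$ whose mapping has a known Lipschitz constant and is pseudomonotone with respect to at least one solution in a known ball. Our algorithms are deterministic and consist of evaluations of the mapping, everywhere continuous operations, and stopping tests. Their cost is the worst-case number of evaluations. We show that $n$ stopping tests suffice to reach residual $\varepsilon$ at cost $O(n\log(1/\varepsilon))$, however small $\varepsilon$ is. With $n-1$ tests the cost is at least a power of $1/\varepsilon$, already for unconstrained pseudomonotone problems with a unique solution. With no test, the cost for these problems has order $\varepsilon^{-n}$ in each fixed dimension, whereas for monotone problems it remains logarithmic. Finally, for small fixed $\varepsilon$ and growing $n$, the full unconstrained class needs order $\varepsilon^{-2}$ tests to avoid a cost exponential in $n$, and this many suffice.

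## 1 INTRODUCTION

Let $C\subset\mathbf R^n$ be closed and convex, and let $F:\mathbf R^n\to\mathbf R^n$. The variational inequality problem VIP$(F,C)$ asks for $x\in C$ with $\langle F(x),y-x\rangle\ge0$ for all $y\in C$. Its solutions are the zeros of the residual
$$r(x):=\|x-P_C[x-F(x)]\|,$$
where $P_C$ is the projection onto $C$. Solodov [13] analyzed a broad class of separating hyperplane methods, assuming only that $F$ is continuous and that some $\bar x\in C$ satisfies
$$\langle F(y),y-\bar x\rangle\ge0\quad\text{for all }y\in C.\tag{1.1}$$
This is pseudomonotonicity with respect to one solution, also called the Minty condition. It holds at every solution if $F$ is pseudomonotone [5], that is, if $\langle F(y),x-y\rangle\ge0$ always implies $\langle F(x),x-y\rangle\ge0$.

For Lipschitz $F$, condition (1.1) also gives complexity bounds. The extragradient method reaches residual $\varepsilon$ in $O(\varepsilon^{-2})$ steps [3]. Cutting plane methods need a number of steps polynomial in $n$ and $\log(1/\varepsilon)$, as shown in [2]; see also [11]. These bounds say that *some* iterate is good, and one finds it by testing every iterate. Each test is a place where the answer can jump under a small change of $F$, and the number of tests grows without bound as $\varepsilon\to0$. We determine how many are really needed.

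Let $B$ denote the closed unit ball, and let $0<\varepsilon\le1/2$. We fix $C$ and write $\mathcal M$ for the class of 1-Lipschitz mappings that satisfy (1.1) with some $\bar x\in C\cap B$. Other Lipschitz constants and balls reduce to these by scaling and translation. When $C=\mathbf R^n$, we write $\mathcal P\subset\mathcal M$ for the subclass of pseudomonotone mappings with a unique zero.

A *continuous method* with $N$ evaluations and $k$ outputs computes
$$y^i=Y_i\big(F(y^1),\dots,F(y^{i-1})\big)\quad(i\le N),\qquad x^j=X_j\big(F(y^1),\dots,F(y^N)\big)\quad(j\le k).$$
The maps $Y_i,X_j$ are defined and continuous everywhere, and are otherwise arbitrary. They may depend on $n$, $C$ and $\varepsilon$. The method *$\varepsilon$-solves* a class if $\min_j r(x^j)\le\varepsilon$ for every $F$ in that class.

A *stopping test* is an instruction "if $g\le0$, return $x$", where $g$ and $x$ are continuous functions of the values obtained so far. Each execution counts as one test. Ignoring the tests in an algorithm with $\ell$ tests gives a continuous method with $\ell+1$ outputs. Conversely, a good point among $\ell+1$ outputs is found by $\ell$ tests "$r(x^j)\le\varepsilon$" and $\ell$ further evaluations. We therefore work with outputs. Our results are as follows.

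1. For every $C$, the class $\mathcal M$ is $\varepsilon$-solved with $n+1$ outputs and $O(n\log(1/\varepsilon))$ evaluations (Theorem 2).
2. For $C=\mathbf R^n$, fixed $n$ and $k\le n$ outputs, the least number of evaluations for $\mathcal P$ or $\mathcal M$ lies, up to constant factors and for small $\varepsilon$, between
$$\varepsilon^{-1/H}\quad\text{and}\quad\varepsilon^{-(n+1-k)}\log(1/\varepsilon),\qquad H:=\frac1n+\frac1{n-1}+\dots+\frac1{n-k+1}.\tag{1.2}$$
For $k=1$ its exact order is $\varepsilon^{-n}$ (Theorems 3 and 5).
3. For the monotone mappings in $\mathcal M$, one output and $O(n\log(1/\varepsilon))$ evaluations suffice (Theorem 4).
4. For $\mathcal M$ with $C=\mathbf R^n$, fixed $\varepsilon$ and $k\le(128\varepsilon)^{-2}$, the number of evaluations is exponential in $n$. With $k=\lceil64\varepsilon^{-2}\rceil$, it is at most $2k$ (Theorem 6).

Thus logarithmic cost requires no test for monotone problems and exactly $n$ tests for pseudomonotone ones. Weakening pseudomonotonicity to (1.1) requires no further test.

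Counting the branchings of an algorithm goes back to Smale [10]. Our lower bounds cover his count as well, provided the operations are everywhere continuous: running all paths of a tree with $\ell$ branch nodes gives a continuous method with $\ell+1$ outputs and at most $\ell+1$ times as many evaluations. The closest earlier results we know are those of Novak and Woźniakowski [9] on branchings in scalar zero finding. Topological obstructions to the stability of learning dynamics appear in [12]. Hiding the support of a mapping from an algorithm is a standard device, used in [2] to show that a point satisfying (1.1) is hard to locate.

Our source of separating hyperplanes is the displacement in Tseng's method [15]. Define
$$G_0(x):=x-y-\tfrac12\big(F(x)-F(y)\big),\qquad y:=P_C\big[x-\tfrac12F(x)\big].$$

**Lemma 1.1** *Let $F\in\mathcal M$. Then $r$ is 3-Lipschitz, $G_0$ is 4-Lipschitz, and for all $x\in\mathbf R^n$,*
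$$\langle G_0(x),x-\bar x\rangle\ge\tfrac12\|G_0(x)\|^2,\qquad r(x)\le4\|G_0(x)\|.$$

**Proof** The Lipschitz bounds follow from nonexpansiveness of $P_C$. Put $g=G_0(x)$. Adding the projection inequality $\langle x-\frac12F(x)-y,y-\bar x\rangle\ge0$ to one half of (1.1) gives $\langle g,y-\bar x\rangle\ge0$. Since $\|g-(x-y)\|\le\frac12\|x-y\|$, we have $2\langle g,x-y\rangle\ge\|g\|^2$ and $\|x-y\|\le2\|g\|$. This proves the first inequality. Finally, $y=P_C[x-F(x)+(x-y)]$, and hence $r(x)\le2\|x-y\|$. □

Section 2 develops a cutting plane scheme that stores a bounded number of candidates. Section 3 derives the upper bounds from it, and Section 4 proves the lower bounds.

## 2 GENERAL ALGORITHMIC FRAMEWORK

Continuity in $F\in\mathcal M$ refers to uniform convergence on bounded sets. Let $d\ge1$. Suppose that each $F\in\mathcal M$ comes with a mapping $G:\mathbf R^d\to\mathbf R^d$, that $G(u)$ is jointly continuous in $(F,u)$, and that for each $F$ some $\bar u\in B$ satisfies
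$$\langle G(u),u-\bar u\rangle\ge\tfrac12\|G(u)\|^2\quad\text{for all }u\in\mathbf R^d.\tag{2.1}$$
Fix $\tau\in(0,1]$. Call $p\in7B$ *acceptable* if it lies within $2\tau$ of some $w\in7B$ with $\|G(w)\|\le2\tau$. Write $s_+=\max\{s,0\}$ and $\operatorname{sat}(s)=\min\{s_+,1\}$.

Choose a simplex containing $8B$ whose vertices $v_0,\dots,v_d$ sum to zero. Every vector of $\mathbf R^d$ has a unique representation $\sum\nu_iv_i$ with $\min_i\nu_i=0$, and the coefficients are continuous in the vector.

The algorithm stores points $p_0,\dots,p_d$ with weights $a_0,\dots,a_d$, and a convex body $K$ with weight $b$. An object of weight zero need not be defined.

**Algorithm 2.1** Set $\mu=\tau/4$, $\kappa=\mu\tau/4$ and $J=\lceil3d\ln(6/\tau)\rceil$. Start with $K=B$, $b=1$ and $a_0=\dots=a_d=0$. Perform the following iteration $J$ times.

**Evaluation step.** If $b=0$, evaluate $G$ twice at the origin and go to the sorting step. Otherwise put $\theta=\operatorname{sat}(2b)$, and then replace $b$ by $(b-\frac12)_+$. Let $m$ be the center of gravity of $K$, and put
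$$s=b+\sum_{i=1}^da_i,\qquad z=\frac1s\Big(bv_0+\sum_{i=1}^da_iv_i\Big),\qquad h=m+z.$$
Evaluate $G$ at $\theta m$ and $\theta h$. If now $b=0$, go to the sorting step. Otherwise $\theta=1$, so $G(m)$ and $G(h)$ are known.

**Exchange step.** Compute
$$e=\operatorname{sat}(7-\|z\|)\,G(h)+\mu z,$$
and write $e/\mu=\sum_{i=0}^d\nu_iv_i$ with $\min_i\nu_i=0$. Put
$$\alpha=\operatorname{sat}\Big(\frac{\|G(m)\|}\tau-1\Big),\qquad\beta=\operatorname{sat}\Big(2-\frac{\|e\|}\kappa\Big)\operatorname{sat}\Big(\frac{\|z\|}\tau-1\Big),$$
$$\eta=\Big(1-\frac{\|e\|}\kappa\Big)_+,\qquad\omega=\nu_0(1-\alpha-\beta)_+.$$
Keep $p_1,\dots,p_d$, and set
$$a_i:=s\nu_i\ \ (1\le i\le d),\qquad a_0:=s(\eta+\omega),\qquad p_0:=\frac{\eta h+\omega m}{\eta+\omega},\qquad b:=s\nu_0(\alpha+\beta).$$

**Cutting step.** If $b>0$, replace $K$ by $\{u\in K\mid\langle q,u-m\rangle\le0\}$, where
$$q=\alpha\frac{G(m)}{\|G(m)\|}+\beta\frac{G(h)}{\|G(h)\|}.$$
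A term with zero coefficient is omitted.

**Sorting step.** Order $a_0,\dots,a_d$ as $a_{(1)}\ge\dots\ge a_{(d+1)}$. The new weights are $a_i:=a_{(i)}-a_{(i+1)}$ for $1\le i\le d$, and $a_0:=a_{(d+1)}$. Keep $p_0$. If $i\ge1$ and the new $a_i$ is positive, the new $p_i$ is the old $p_l$, where $l$ is the least index of one of the $i$ largest old weights. Finally, divide $a_0,\dots,a_d,b$ by their sum.

The weights have two roles. They record which stored points are acceptable. They also serve as barycentric coordinates of a guess $h$ at a solution of the proximal equation $G(h)+\mu(h-m)=0$. If the guess is poor, the direction of the error $e$ selects a weight to be set to zero, which makes room for $m$. If it is good, $h$ is acceptable. In that case either $h$ is close enough to $m$ for the two to share one place in storage, or $h$ passes the relative error test of Solodov and Svaiter [14] and yields a cut.

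The cuts follow the center of gravity method [7, 8]. The sorting step is the usual coloring of a barycentric subdivision.

**Theorem 1** *Under the assumptions of this section, Algorithm 2.1 is well defined. At termination, $\sum a_i=1$, and $p_i$ is acceptable whenever $a_i>0$. The $2J$ evaluation points, the final weights $a_i$ and the products $a_ip_i$ depend continuously on $F\in\mathcal M$.*

**Proof** We show that every iteration preserves three properties.

- (i) The weights are nonnegative, their sum is 1, and $a_0b=0$.
- (ii) If $a_i>0$, then $p_i$ is acceptable. If $b>0$, then $B\cap(\bar u+\frac\tau3B)\subset K\subset B$.
- (iii) The weights are continuous in $F$. The point $p_i$ is continuous where $a_i>0$, and $K$ is continuous in the Hausdorff metric where $b>0$.

By (i), the evaluation step has $s\ge1/2$, and the point $p_0$ overwritten in the exchange step had weight zero.

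*Property (i).* The exchange step leaves some weight positive. Indeed, if $e=0$ then $\eta=1$. If $e\ne0$ then some $\nu_i>0$, and $\omega+\nu_0(\alpha+\beta)\ge\nu_0$. After sorting, the sum of the $a_i$ equals their previous maximum, so normalization is possible. If the new $b$ is positive, then $\nu_0>0$, so $\nu_i=0$ for some $i\ge1$. Sorting then gives $a_0=0$.

*Property (ii).* We first claim that
$$\|e\|<2\kappa\quad\Longrightarrow\quad\|z\|<6,\quad e=G(h)+\mu z,\quad\|G(h)\|\le2\tau.\tag{2.2}$$
Since $\|m-\bar u\|\le2$, condition (2.1) gives
$$\|e\|(\|z\|+2)\ge\langle e,h-\bar u\rangle\ge\mu\|z\|(\|z\|-2).$$
If $\|z\|\ge6$, this implies $\|e\|\ge3\mu>2\kappa$. Hence $\|z\|<6$, the factor of $G(h)$ in $e$ equals 1, and $\|G(h)\|\le6\mu+2\kappa\le2\tau$. This proves (2.2).

If $\eta>0$, then $h$ is acceptable by (2.2). If $\omega>0$, then $\alpha<1$, so $\|G(m)\|<2\tau$. If both are positive, the first factor of $\beta$ equals 1 while $\beta<1$, and therefore $\|h-m\|<2\tau$. Thus the new $p_0$ is acceptable whenever $\eta+\omega>0$.

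Suppose that $i\ge1$ and $a_i=0$ before the exchange step. Then $z$ lies on the boundary of the simplex, so $\|z\|\ge8$ and $e=\mu z$. Uniqueness of the representation gives $\nu_i=0$, so this weight stays zero. Sorting gives positive weight only to points that already had it. Hence all points of positive weight are acceptable.

We turn to the cut. If $\alpha>0$, then (2.1) gives $\langle G(m),m-\bar u\rangle\ge\frac\tau2\|G(m)\|>0$. If $\beta>0$, then $\|z\|>\tau$ and $\|e\|<2\kappa<\frac\mu2\|z\|$. By (2.2), $0<\|G(h)\|\le\frac{3\mu}2\|z\|$, and
$$\langle G(h),m-\bar u\rangle\ge\langle G(h),m-h\rangle=\langle\mu z-e,z\rangle\ge\frac\mu2\|z\|^2\ge\frac\tau3\|G(h)\|.$$
A cut is made only when $\alpha+\beta>0$, and then
$$\langle q,m-\bar u\rangle\ge\frac\tau3(\alpha+\beta)\ge\frac\tau3\|q\|.$$
So $q\ne0$, and the cut removes no point of $\bar u+\frac\tau3B$.

*Property (iii).* Let $b^\circ$ be the value of $b$ at the start of the iteration. The points $m$ and $h$ are bounded, and continuous where $b^\circ>0$. Since $\theta\to0$ as $b^\circ\to0$, the evaluation points are continuous everywhere.

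Where $b^\circ<1/2$, the exchange and cutting steps are skipped. Where $b^\circ>1/2$, their formulas are continuous on the required sets. For $K$, this is because the hyperplane has a continuous nonzero normal and passes through an interior point.

It remains to consider $F$ with $b^\circ=1/2$. There $a_0=0$, the truncated $b$ is zero, and $\|z\|\ge8$. For nearby mappings at which the exchange step is executed, we have $\|z\|>7$, so $e=\mu z$ and $\eta=0$. In terms of the weights entering that step, and with $\lambda=\min\{b,a_1,\dots,a_d\}$,
$$s\nu_0=b-\lambda,\qquad s\nu_i=a_i-\lambda\quad(i\ge1).$$
Since $0\le\lambda\le b\to0$, the change made in the weights tends to zero. Thus the weights are continuous at $F$ too.

The sorted weights are continuous. Where $a_{(i)}>a_{(i+1)}$, the set of indices of the $i$ largest weights is locally constant. Hence sorting preserves (iii).

*Termination.* Suppose that $b>0$ after $J$ iterations. Then every iteration made a cut. By Grünbaum's theorem [4], a halfspace whose boundary passes through the center of gravity of a convex body contains at most the fraction $1-\exp(-1)<2/3$ of its volume. By (ii), $K$ contains a ball of radius $\tau/6$. Hence $(2/3)^J\ge(\tau/6)^d$, contrary to the choice of $J$. So the final $b$ is zero. The products $a_ip_i$ are continuous by (iii) and boundedness of the $p_i$. □

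In particular, the $d+1$ points
$$u^i:=\frac{a_ip_i}{\max_la_l},\qquad i=0,\dots,d,\tag{2.3}$$
are continuous in $F$, and at least one of them is acceptable. The next lemma shows that continuity in $F$ is all we need to check.

**Lemma 2.2** *Suppose that a deterministic algorithm makes $N\ge1$ evaluations, and that its evaluation points and its $k$ outputs are continuous in $F\in\mathcal M$. Then it agrees on $\mathcal M$ with a continuous method.*

**Proof** For $i\ge1$, let $I(F)=(F(y^1),\dots,F(y^i))$. This is continuous in $F$, and the next evaluation point (or the outputs, if $i=N$) is a function of $I(F)$. Suppose that $I(F_\nu)$ converges. The point $y^1$ is fixed and $F_\nu(y^1)$ is bounded. By the Arzelà–Ascoli theorem, every subsequence of $\{F_\nu\}$ has a convergent subsequence. Its limit belongs to $\mathcal M$, because $C\cap B$ is compact. It follows that $I(\mathcal M)$ is closed and that the function in question is continuous on it. Tietze's theorem extends this function to the whole space. □

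## 3 SOME SPECIFIC ALGORITHMS

### 3.1 A METHOD WITH $n+1$ OUTPUTS

**Theorem 2** *For every $C$, some continuous method with $n+1$ outputs and $4\lceil3n\ln(84/\varepsilon)\rceil$ evaluations $\varepsilon$-solves $\mathcal M$.*

**Proof** Run Algorithm 2.1 with $d=n$, $G=G_0$ and $\tau=\varepsilon/14$, and return the points (2.3). One value of $G_0$ takes two evaluations of $F$. By Lemma 1.1, an acceptable point has residual at most $8\tau+6\tau=\varepsilon$. Now apply Theorem 1 and Lemma 2.2. □

### 3.2 METHODS WITH FEWER OUTPUTS

We can give up outputs by searching some coordinates exhaustively.

**Theorem 3** *Fix $n$ and $1\le k\le n$. For every $C$, some continuous method with $k$ outputs and $O(\varepsilon^{-(n+1-k)}\log(1/\varepsilon))$ evaluations $\varepsilon$-solves $\mathcal M$. For $k=1$, at most $2(57/\varepsilon)^n$ evaluations are needed.*

**Proof** Put $d=k-1$ and $\delta=\varepsilon/19$. Write $x=(u,w)\in\mathbf R^d\times\mathbf R^{n-d}$ and $\bar x=(\bar u,\bar w)$. Choose a $\delta$-net $w_1,\dots,w_M$ in the unit ball of $\mathbf R^{n-d}$ with $M\le(3/\delta)^{n-d}$. Given $u$, let $y_i=(u,w_i)$ and $g_i=G_0(y_i)$, and define
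$$\Phi_u(x)=\Big(\sum_{i=1}^M\big(\tfrac12\|g_i\|^2+\langle g_i,x-y_i\rangle\big)_+^2\Big)^{1/2},\qquad\psi(u)=\min_{\|w\|\le1}\big\{\Phi_u(u,w)+\delta^2\|w\|^2\big\}.$$
The function $\Phi_u$ is convex, and $\Phi_u(\bar x)=0$ by Lemma 1.1. The minimizer $w(u)$ is unique, hence continuous in $(F,u)$. Put $X(u)=(u,w(u))$.

Suppose that $\psi(u)\le4\delta^2$. For a point $y_i$ within $\delta$ of $X(u)$, we get $\frac12\|g_i\|^2-\delta\|g_i\|\le4\delta^2$, so $\|g_i\|\le4\delta$. By Lemma 1.1,
$$\psi(u)\le4\delta^2\quad\Longrightarrow\quad r(X(u))\le19\delta=\varepsilon.\tag{3.1}$$
If $k=1$, there is no variable $u$, and taking $w=\bar x$ shows that $\psi\le\delta^2$. This settles that case with $2M$ evaluations.

Let $k\ge2$. If $\psi(u)>\delta^2$, then $\Phi_u$ is positive at $X(u)$, and so continuously differentiable near it. Let $q$ consist of the first $d$ components of its gradient there. Convexity and the optimality of $w(u)$ give
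$$\delta^2\ge\Phi_u(\bar x)+\delta^2\|\bar w\|^2\ge\psi(u)+\langle q,\bar u-u\rangle.$$
In particular $q\ne0$. Define $G(u)=(\psi(u)-2\delta^2)_+\,q/\|q\|^2$ in this case, and $G(u)=0$ otherwise. Then $G$ is jointly continuous and satisfies (2.1).

For $u\in7B$, Lemma 1.1 gives $\|g_i\|\le2\|y_i-\bar x\|\le18$. Hence $\|q\|\le18\sqrt M$, and
$$\psi(u)\le2\delta^2+18\sqrt M\,\|G(u)\|.$$
For $\|w\|\le1$, each expression $\frac12\|g_i\|^2+\langle g_i,(0,w-w_i)\rangle$ is 80-Lipschitz in $u\in7B$. So $\psi$ is $80\sqrt M$-Lipschitz there. With $\tau=\delta^2/(98\sqrt M)$, every acceptable $u$ therefore has $\psi(u)\le4\delta^2$.

Run Algorithm 2.1 and return $X(u^0),\dots,X(u^d)$. By (3.1), one of these points has residual at most $\varepsilon$. The number of evaluations is $2M(2J+k)$, where $J=O(\log(1/\varepsilon))$ for fixed $n$. In both cases Lemma 2.2 applies. □

### 3.3 A METHOD FOR MONOTONE PROBLEMS

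For monotone $F$, the stored points can be averaged.

**Theorem 4** *For every $C$, some continuous method with one output and $O(n\log(1/\varepsilon))$ evaluations $\varepsilon$-solves the class of monotone mappings in $\mathcal M$.*

**Proof** Run Algorithm 2.1 with $G=G_0$, and return $x=\sum a_ip_i$. Let $T(p)$ be the unique solution of $y=P_C[p-F(y)]$. This is the resolvent of the monotone problem, so $T$ is nonexpansive. Clearly $r(p)\le2\|p-T(p)\|$. Conversely, $y=P_C[p-F(p)]$ satisfies $y=T(p-F(p)+F(y))$, which gives $\|p-T(p)\|\le2r(p)$.

Whenever $a_i>0$, we thus have $\|p_i-T(p_i)\|\le28\tau$, and so $\|T(x)-p_i\|\le\|x-p_i\|+28\tau$. Also $\|x-p_i\|\le14$. Therefore
$$\|T(x)-x\|^2=\sum_ia_i\big(\|T(x)-p_i\|^2-\|x-p_i\|^2\big)\le784(\tau+\tau^2).$$
Hence $r(x)\le80\sqrt\tau$. Take $\tau=(\varepsilon/80)^2$ and apply Lemma 2.2. □

## 4 LOWER BOUNDS

In this section $C=\mathbf R^n$, so $r(x)=\|F(x)\|$. We shall divide the space into $k+1$ zones, separated by walls on which the residual is large. Each wall is placed where the method does not see it until a corresponding parameter becomes positive. A fixed point argument then shows that a successful method needs an output in every zone.

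### 4.1 TWO AUXILIARY RESULTS

The first lemma hides a moving ball from moving evaluation points. Its restriction $p<d$ is the source of the threshold $n+1$.

**Lemma 4.1** *Let $0\le p<d$, and let $y_1,\dots,y_N:[0,1]^p\to\mathbf R^d$ be continuous. There is a continuous $c:[0,1]^p\to B$ such that, for all $t$ and $i$,*
$$\|c(t)-y_i(t)\|\ge\tfrac14\big(2^{d+3}(p+2)!\,N\big)^{-1/(d-p)}.$$

**Proof** Denote the right-hand side by $\rho/4$. After projecting onto $B$, we may assume that $y_i(t)\in B$. Map the unit sphere of $\mathbf R^{d+1}$ onto $B$ by $\pi(x,\xi)=x/(1+|\xi|)$. The preimages of $y$ are
$$y^\pm=\frac{(2y,\ \pm(1-\|y\|^2))}{1+\|y\|^2},$$
and both maps $y\mapsto y^\pm$ are 2-Lipschitz. It therefore suffices to find a continuous unit vector $w(t)$ at distance at least $\rho/2$ from all $y_i^\pm(t)$, and to take $c=\pi(w)$.

Use the standard triangulation [6] of a grid in $[0,1]^p$, so fine that each $y_i^\pm$ varies by at most $\rho/2$ on each simplex. Every vertex belongs to at most $(p+1)!$ simplices of dimension $p$. Attach independent standard Gaussian vectors in $\mathbf R^{d+1}$ to the vertices.

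Almost surely, the vectors of a simplex are linearly independent, and their span is a uniformly distributed subspace of dimension $p+1$. Its squared distance from a fixed unit vector is distributed as $U/(U+V)$, where $U,V$ are independent chi-square variables with $d-p$ and $p+1$ degrees of freedom. By Markov's inequality,
$$\Pr\Big\{\frac U{U+V}\le\rho^2\Big\}\le\mathbf E\exp\frac{U+V-U/\rho^2}4=2^{(d+1)/2}(1+\rho^{-2})^{-(d-p)/2}\le2^{(d+1)/2}\rho^{d-p}.$$
Call a simplex bad if this subspace passes within $\rho$ of one of the $2N$ points $y_i^\pm$, evaluated at the barycenter. This has probability at most
$$2N\,2^{(d+1)/2}\rho^{d-p}\le\frac1{4(p+2)!}.$$

The Lovász local lemma [1] states the following. If finitely many events each have probability at most $P$, each is mutually independent of all but at most $D-1$ of the others, and $3PD\le1$, then with positive probability none occurs. A simplex shares a vertex with at most $(p+2)!$ simplices, itself included. So we can choose the vectors to be linearly independent on every simplex and to make no simplex bad. Interpolate them linearly and normalize. The resulting $w(t)$ has the required property. □

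The second lemma is a variant of the cubical Sperner lemma [6].

**Lemma 4.2** *Apply a continuous method with $k$ outputs to mappings $F_t$, $t\in[0,1]^k$, with $F_t(x)$ jointly continuous. For each $t$, let the zones $Z_0(t),\dots,Z_k(t)$ cover $\mathbf R^n$, and let each set $\{(t,x)\mid x\in Z_j(t)\}$ be closed. Suppose that, for $j=1,\dots,k$:*

- *(a) $\|F_t\|>\varepsilon$ at every point belonging to two zones;*
- *(b) if $t_j=1$, then $\|F_t\|>\varepsilon$ on $Z_{j-1}(t)$;*
- *(c) if $t_j=0$, then no output lies in $Z_j(t)$.*

*Then for some $t$, every output $x$ has $\|F_t(x)\|>\varepsilon$.*

**Proof** Let $A_j$ be the closed set of those $t$ for which some output $x\in Z_j(t)$ has $\|F_t(x)\|\le\varepsilon$. If the conclusion fails, these sets cover the cube. Let $d_j(t)=\operatorname{dist}(t,A_j)$, with $d_j\equiv1$ if $A_j$ is empty. By Brouwer's theorem, some $t$ satisfies
$$t_j=\operatorname{sat}\big(t_j+d_j(t)-d_{j-1}(t)\big),\qquad j=1,\dots,k.$$
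If $d_j(t)=0<d_{j-1}(t)$, then $t_j=0$, contradicting (c). If $d_{j-1}(t)=0<d_j(t)$, then $t_j=1$, contradicting (b). Since some $d_j(t)$ vanishes, all of them do. By (a), this requires $k+1$ distinct outputs, a contradiction. □

### 4.2 PSEUDOMONOTONE PROBLEMS IN FIXED DIMENSION

**Theorem 5** *Let $1\le k\le n$, and let $H$ be as in (1.2). If a continuous method with $k$ outputs and $N$ evaluations $\varepsilon$-solves $\mathcal P$, then*
$$N+k\ge\frac{\varepsilon^{-1/H}}{8\cdot384^n\,(k+1)!}.$$

**Proof** *A family of mappings.* Let $c:[0,\infty)\to B$ be $\frac12$-Lipschitz. For each $x$, the function $s\mapsto\|x-c(s)\|-s$ is strictly decreasing and has a unique zero $\rho(x)$. The function $\rho$ is 2-Lipschitz. The sets $\{\rho\le s\}$ and $\{\rho<s\}$ are the closed and open balls with center $c(s)$ and radius $s$.

Put $W(x)=x-c(\rho(x))$, which is also 2-Lipschitz. Where $\rho>0$, the vector $u=W/\rho$ is the outer unit normal to these balls. For a 1-Lipschitz profile $\varphi\ge0$ with $\varphi(0)=0$, define
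$$F(x)=\tfrac14\varphi(\rho(x))\,u(x),\qquad F(c(0))=0.\tag{4.1}$$
This mapping is continuous, because $\varphi(s)\le s$. For two points $x,x'$ with $\rho\ge\rho'>0$, we have $\|W-W'\|^2=(\rho-\rho')^2+\rho\rho'\|u-u'\|^2$. Hence
$$4\|F(x)-F(x')\|\le|\rho-\rho'|+\rho'\|u-u'\|\le|\rho-\rho'|+\|W-W'\|\le4\|x-x'\|.$$

Suppose that $\varphi>0$ on $(0,\infty)$. Then $c(0)$ is the only zero of $F$. If $\langle F(y),x-y\rangle\ge0$, then $x$ is outside the open ball $\{\rho<\rho(y)\}$. So $y$ lies in the ball $\{\rho\le\rho(x)\}$, which gives $\langle F(x),x-y\rangle\ge0$. Thus $F\in\mathcal P$.

A general profile is the uniform limit of the profiles $\max\{\varphi(s),\min\{s,\zeta\}\}$ as $\zeta\downarrow0$. Since the method is continuous, it $\varepsilon$-solves every mapping (4.1).

*Placing the walls.* Put $A=2^{n+3}(k+1)!$ and $R_0=1$, and define
$$\gamma_j=\tfrac14\big(A(N+k)\big)^{-1/(n-j+1)},\qquad R_j=\frac{\gamma_jR_{j-1}}{12}\quad(1\le j\le k),\qquad\delta=R_k.$$
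Starting from $c_0=0$, we shall choose centers $c_j$, continuous in $(t_1,\dots,t_{j-1})$, with $\|c_j-c_{j-1}\|\le R_{j-1}/4$.

Put $F^{(0)}=0$. Once $c_1,\dots,c_j$ are chosen, define $F^{(j)}$ by (4.1) with the following data.

- The curve $c$ equals $0$ on $[1,\infty)$, equals $c_i$ on $[R_i,3R_i]$ for $1\le i\le j$, and equals $c_j$ on $[0,R_j]$. It is affine on the remaining intervals. Since $3R_i\le R_{i-1}/2$, it is $\frac12$-Lipschitz and stays in $B$.
- The profile $\varphi$ is the maximum, over $i\le j$, of the functions $(\delta-|s-2R_i|)_+$ and $t_i\delta\,\mathbf 1_{I_i}(s)$. Here $I_1=[2R_1,\infty)$, and $I_i=[2R_i,2R_{i-1}]$ for $i\ge2$. The tents have height $\delta$ at the endpoints of these intervals, so $\varphi$ is 1-Lipschitz. It vanishes on $[0,R_j]$.

The value $F^{(j)}(x)$ is jointly continuous in $x$ and $(t_1,\dots,t_j)$.

To choose $c_j$, run the method on $F^{(j-1)}$. Its $N$ evaluation points and $k$ outputs are continuous in $j-1<n$ parameters. Apply Lemma 4.1 after subtracting $c_{j-1}$ and dividing by $R_{j-1}/4$. We obtain $c_j$ such that all $N+k$ points are at distance at least $\gamma_jR_{j-1}/4=3R_j$ from it.

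*Counting outputs.* Let $F_t=F^{(k)}$, with radius function $\rho_t$, and put
$$Z_j(t)=\{x\mid2R_{j+1}\le\rho_t(x)\le2R_j\}.$$
The upper restriction is dropped for $j=0$, and the lower one for $j=k$. Suppose that $\varepsilon<\delta/4$. We have $\|F_t\|=\delta/4$ on every wall $\{\rho_t=2R_j\}$, $1\le j\le k$, and on all of $Z_{j-1}(t)$ when $t_j=1$. This gives (a) and (b) of Lemma 4.2.

Let $t_j=0$. Where $\rho_t\ge R_{j-1}$, the mappings $F_t$ and $F^{(j-1)}$ agree. Where $3R_j\le\rho_t\le R_{j-1}$, both vanish. Thus they agree at all points at distance at least $3R_j$ from $c_j$. By the choice of $c_j$ and induction on the evaluations, the method has the same run on both mappings. Its outputs therefore satisfy $\rho_t\ge3R_j$, which gives (c).

Lemma 4.2 now yields a mapping (4.1) on which the method fails. This contradiction shows that
$$\varepsilon\ge\frac{R_k}4\ge192^{-k}\big(A(N+k)\big)^{-H}.$$
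Since $k/H\le n$, the theorem follows. □

For all $k\le n$ we have $H\le1+\ln n$. Theorems 2 and 5 thus give the result in the title.

**Corollary 4.3** *Consider deterministic algorithms made of evaluations, everywhere continuous operations and stopping tests. For every $C$, one such algorithm with $n$ tests and $O(n\log(1/\varepsilon))$ evaluations returns a point of residual at most $\varepsilon$ for every $F\in\mathcal M$. For $C=\mathbf R^n$, fixed $n$ and $\varepsilon\to0$, every such algorithm with at most $n-1$ tests needs $\Omega(\varepsilon^{-1/(1+\ln n)})$ evaluations in the worst case, even on $\mathcal P$.*

### 4.3 PROBLEMS OF LARGE DIMENSION

When $n$ is large compared with $1/\varepsilon$, the usual practice of testing every iterate of a projection method uses the right order of tests.

**Theorem 6** *Let $k\le(128\varepsilon)^{-2}$ and $n\ge k^2$. If a continuous method with $k$ outputs and $N$ evaluations $\varepsilon$-solves $\mathcal M$ for $C=\mathbf R^n$, then*
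$$N+k\ge\frac{2^{\lfloor n/k\rfloor}}{2^{2k+1}(k+1)!}.$$
*On the other hand, $k=\lceil64\varepsilon^{-2}\rceil$ outputs and $2k$ evaluations suffice for every $n$ and $C$.*

**Proof** The upper bound is the familiar best-iterate estimate (compare [3]). Let $x^1=0$ and $x^{i+1}=x^i-\frac12G_0(x^i)$. By Lemma 1.1, each step decreases $\|x^i-\bar x\|^2$ by at least $\frac14\|G_0(x^i)\|^2$. Hence $\min_{i\le k}r(x^i)\le8/\sqrt k$.

For the lower bound, put $d=\lfloor n/k\rfloor\ge k$ and
$$\delta=\frac1{8\sqrt k}\big(2^{d+3}(k+1)!\,(N+k)\big)^{-1/(d-k+1)}.$$
Split the first $kd$ coordinates of $x$ into blocks $x_1,\dots,x_k\in\mathbf R^d$. Given centers $c_j\in\mathbf R^d$ with $\|c_j\|\le1/\sqrt k$, define
$$D_j(x)=\Big(\sum_{i\le j}\|x_i-c_i\|^2\Big)^{1/2},\qquad\sigma_j=\operatorname{sat}(2-D_j/\delta),$$
$$f_j(x)=P_{\delta B}[x_j-c_j],\qquad w_j=\max\{\sigma_j,\ t_j\sigma_{j-1}\},$$
where $D_0=0$. Let $F^{(l)}$ have $j$-th block $\frac14w_jf_j$ for $j\le l$, and all other coordinates zero. Put $F_t=F^{(k)}$.

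We check that $F_t\in\mathcal M$. Condition (1.1) holds with $\bar x=(c_1,\dots,c_k,0)\in B$. Each $w_j$ takes values in $[0,1]$ and is $1/\delta$-Lipschitz. It vanishes at $x$ unless $j$ belongs to the initial segment $I(x)=\{j\mid D_{j-1}(x)<2\delta\}$. Moreover,
$$\sum_{j\in I(x)}\|f_j(x)\|^2\le4\delta^2+\delta^2.$$
Label two given points so that $I(x')\subset I(x)$. The $j$-th block of $4(F_t(x)-F_t(x'))$ is
$$w_j(x')\big(f_j(x)-f_j(x')\big)+\big(w_j(x)-w_j(x')\big)f_j(x).$$
It follows that $F_t$ has Lipschitz constant at most $(1+\sqrt5)/4<1$.

Choose the centers in order. By Lemma 4.1, there is a center $c_j$, continuous in $(t_1,\dots,t_{j-1})$, such that $\|x_j-c_j\|\ge2\delta$ for every evaluation point and output $x$ of the run on $F^{(j-1)}$.

Let $Z_j(t)=\{D_j\le\delta\le D_{j+1}\}$, with $D_{k+1}=\infty$, and suppose that $\varepsilon<\delta/4$. Whenever $w_1(x)=\dots=w_j(x)=1$ and $D_j(x)\ge\delta$, we have
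$$16\|F_t(x)\|^2\ge\sum_{i\le j}\min\{\|x_i-c_i\|,\delta\}^2\ge\delta^2.$$
This applies where $D_j=\delta$, and hence at every point of two zones. It also applies on $Z_{j-1}(t)$ when $t_j=1$. So (a) and (b) of Lemma 4.2 hold.

If $t_j=0$, then $w_j,\dots,w_k$ vanish wherever $\|x_j-c_j\|\ge2\delta$. The runs on $F_t$ and $F^{(j-1)}$ then coincide, and all outputs have $D_j\ge2\delta$. This is (c).

Lemma 4.2 gives a contradiction, so $\varepsilon\ge\delta/4$. Therefore
$$2^{d+3}(k+1)!\,(N+k)\ge(32\varepsilon\sqrt k)^{-(d-k+1)}\ge4^{d-k+1},$$
which is the stated bound. □

## 5 CONCLUDING REMARKS

For algorithms built from continuous operations, we found the exact number of stopping tests that logarithmic evaluation complexity requires on Lipschitz problems with a solution in a known ball. It is zero under monotonicity. It is $n$ under pseudomonotonicity, and also under the weaker condition (1.1) used in [13].

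Some questions remain open. For $1<k\le n$, the two exponents in (1.2) differ, and we do not know the optimal one. We counted only evaluations of $F$, and gave no bound on the arithmetic cost or on the modulus of continuity of the outputs. Finally, the lower bounds do not apply to randomized methods, or to methods that use discontinuous operations without counting them, such as a backtracking linesearch or normalization of a vector that may vanish.

## References

[1] N. Alon and J. H. Spencer. *The Probabilistic Method.* Wiley, fourth edition, 2016.

[2] I. Anagnostides, G. Farina, T. Sandholm, and B. H. Zhang. A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432, 2025.

[3] C. D. Dang and G. Lan. On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators. *Computational Optimization and Applications*, 60:277–310, 2015.

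[4] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 10:1257–1261, 1960.

[5] S. Karamardian. Complementarity problems over cones with monotone and pseudomonotone maps. *Journal of Optimization Theory and Applications*, 18:445–455, 1976.

[6] H. W. Kuhn. Some combinatorial lemmas in topology. *IBM Journal of Research and Development*, 4:518–524, 1960.

[7] A. Yu. Levin. On an algorithm for the minimization of convex functions. *Soviet Mathematics Doklady*, 6:286–290, 1965.

[8] D. J. Newman. Location of the maximum on unimodal surfaces. *Journal of the ACM*, 12:395–398, 1965.

[9] E. Novak and H. Woźniakowski. Topological complexity of zero-finding. *Journal of Complexity*, 12:380–400, 1996.

[10] S. Smale. On the topology of algorithms, I. *Journal of Complexity*, 3:81–89, 1987.

[11] A. Soleymani, G. Farina, and P. Jaillet. Resolvent ellipsoid for Minty set inclusions. arXiv:2611.11691, 2026.

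[12] A. Soleymani, G. Farina, P. Jaillet, and G. Piliouras. Homological barriers to stable learning of first-order Nash equilibria. arXiv:2611.11693, 2026.

[13] M. V. Solodov. A class of globally convergent algorithms for pseudomonotone variational inequalities. In M. C. Ferris, O. L. Mangasarian, and J.-S. Pang, editors, *Complementarity: Applications, Algorithms and Extensions*, chapter 14. Kluwer Academic Publishers, 2001.

[14] M. V. Solodov and B. F. Svaiter. A hybrid projection–proximal point algorithm. *Journal of Convex Analysis*, 6:59–70, 1999.

[15] P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. *SIAM Journal on Control and Optimization*, 38:431–446, 2000.
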